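\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{When Is a Consistent Relational Dependency Network a Markov Logic Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistent Relational Dependency Networks and Markov Logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A dependency network with consistent conditional distributions is equivalent to a Markov network. We ask whether this remains true of relational templates, where one finite model must serve databases of every size. We study relational dependency networks (RDNs) for finite-valued attributes over observed relationships, with conditionals that are log-linear in first-order counts, possibly divided by counts of observed data. For a class of database graphs closed under subgraphs, we prove that every consistent RDN of this kind equals a single Markov logic network with proportion features if and only if the class is nowhere dense. In the nowhere dense case the conversion reuses the RDN's weights and is exact on each database where the RDN is consistent. Without proportions this would be false even for forests. On every other subgraph-closed class, some RDN that is consistent on all databases has worst-case total variation distance at least $1/2$ from every template built from sums, maxima and semialgebraic functions. If arbitrary real functions are allowed in both the conditionals and the joint model, the equivalence fails even on a nowhere dense class.
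\end{abstract}

\section{Introduction}

Dependency networks specify one conditional distribution per variable, which makes them fast to learn. Their interpretation rests on the fact that a \emph{consistent} dependency network, one whose conditionals come from a joint distribution, is a Markov network \cite{Heckerman2000}. Lowd gave a closed-form conversion \cite{Lowd2012}. The relational counterparts of the two models are relational dependency networks (RDNs) \cite{Neville2007} and Markov logic networks (MLNs) \cite{Richardson2006}.

Schulte et al.\ \cite{Schulte2014} construct RDNs whose features are proportions instead of counts. They prove that these networks can be inconsistent, and they note that no MLN has the same conditionals. This raises a question about RDNs in general: \emph{is inconsistency the only thing that separates an RDN from an MLN?} The propositional theorem does not answer it. That theorem gives a separate ground Markov network for each database. A relational model is a single finite template, whose features are statistics of the database and do not depend on how the individuals are named.

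We answer the question for \emph{first-order RDNs}. In these networks the relationships are observed, and the conditionals of the attributes are log-linear in first-order counts, which may be divided by counts of observed data. Our results are as follows.
\begin{enumerate}
\item \emph{A conversion theorem.} On every nowhere dense class of databases, a first-order RDN has one MLN with proportion features that represents it wherever it is consistent. Such classes include planar graphs and graphs of bounded treewidth, and they may have unbounded degree. Proportions cannot be omitted from this statement.
\item \emph{A matching impossibility theorem.} On every other subgraph-closed class the conversion fails, even approximately. It still fails if the joint model may use nested averages, maxima, thresholds and ReLU networks.
\item \emph{A separation for nonlinear conditionals.} If both models may apply arbitrary real functions to aggregates, exact conversion fails already on a nowhere dense class. So some restriction on the conditionals is necessary.
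\end{enumerate}

\section{Relational Dependency Networks and Markov Logic Networks}

We define both models in a common language of features.

\subsection{Databases and Features}

A \textbf{skeleton} $A$ is a finite structure over a finite relational vocabulary, with domain $V$. It holds the observed data. Its \textbf{graph} $G$ joins two distinct individuals if they occur together in a tuple. A skeleton is \textbf{over} a graph class $\C$ if its graph is in $\C$.

Each individual $v$ has a random attribute $g(v)$, with values in a fixed finite set that contains $0$. A \textbf{world} $x$ assigns a value to each individual. We write $\zero$ and $\one$ for constant worlds. Several attributes, or attributes of links, are handled by representing each random ground atom as an individual linked to its arguments.

A \textbf{formula} is a first-order formula with equality over the skeleton relations and the atoms $g(v)=a$. We write $\ind{\phi}\in\{0,1\}$ for its truth value. A \textbf{proportion feature} is a function
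\begin{equation}\label{eq:feature}
f(\bar u)=\sum_{\bar p}\frac{\ind{\phi(\bar u,\bar p)}}{\max\bigl(1,\#\{\bar q:\psi(\bar u,\bar p,\bar q)\}\bigr)},
\end{equation}
where $\phi,\psi$ are formulas and any of the tuples may be empty. If $\bar q$ is empty, the denominator is $1$ and $f$ is a \textbf{count feature}. A \textbf{term} is a finite real linear combination of proportion features, and a \textbf{count term} uses count features only. A term is \textbf{closed} if it has no free variables.

\subsection{Conditional and Joint Templates}

\begin{definition}
A \textbf{first-order RDN} is a finite list of proportion features $f_i(v)$, each with a weight $w_i\in\mathbb{R}$ and a value $a_i$. The features do not depend on $g(v)$, and their denominators do not mention $g$. The conditional distributions are
\[
P\bigl(g(v)=a\mid \text{the other values of } x\bigr)\propto\exp D_a(v;x),\qquad D_a=\sum_{i:\,a_i=a}w_if_i .
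\]
The RDN is \textbf{consistent} on $A$ if these are the conditionals of a positive distribution $P$ on the worlds of $A$.
\end{definition}

The definition covers the proportion equation of \cite{Schulte2014} with observed relationships. It also covers the conditionals of MLNs, and boosted regression trees \cite{Natarajan2012} whose tests are first-order formulas.

For a consistent RDN we put $H=\ln P$. If $x[v\leftarrow a]$ denotes $x$ with the value at $v$ changed to $a$, then
\begin{equation}\label{eq:step}
H(x[v\leftarrow a])-H(x)=D_a(v;x)-D_{x(v)}(v;x).
\end{equation}
In particular $P$ is unique.

A closed term $T$ defines the distribution $P_T(x)\propto\exp T(x)$ on each skeleton. If $T$ is a count term, this is an \textbf{MLN}. In general we call it a \textbf{proportion MLN}. It \textbf{represents} the RDN on $A$ if $P_T=P$.

\subsection{Sparse Classes}

The \textbf{$h$-subdivision} of a graph replaces each edge by a path with $h$ inner vertices. A class $\C$ is \textbf{nowhere dense} if for every $h\ge0$ there is a $t$ such that no graph in $\C$ contains the $h$-subdivision of $K_t$ as a subgraph \cite{Nesetril2011}. Every class of bounded degree is nowhere dense, and so is every class that excludes a minor.

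\section{Converting Relational Dependency Networks to Markov Logic}

Equation~\eqref{eq:step} computes $H(x)-H(\zero)$ by changing one individual at a time, as in the propositional conversion \cite{Besag1974,Lowd2012}. The summands depend on an order of the individuals, and a skeleton need not supply one. Averaging over all orders removes this dependence. But for features with quantifiers the average is the probability of a formula in a random world, and there is no evident way to write it as a term. On sparse classes a template exists nevertheless.

\begin{theorem}[Conversion]\label{thm:main}
Let $\C$ be nowhere dense, and fix the features $f_1,\dots,f_n$ and values $a_1,\dots,a_n$ of a first-order RDN. There are closed terms $T_1,\dots,T_n$ with the following property. For all weights, and every skeleton over $\C$ on which the RDN is consistent,
\[
P(x)\propto\exp\sum_{i=1}^n w_i\,T_i(x).
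\]
If $\C$ has bounded degree and the $f_i$ are count features, the $T_i$ can be taken to be count terms.
\end{theorem}

The terms $T_i$ depend on neither the weights nor the database. They are therefore a finite list of sufficient statistics for all consistent networks with the given features. The theorem also characterizes consistency: over $\C$, the RDN is consistent on a skeleton exactly when its conditionals there are those of this one proportion MLN.

\paragraph{Example.}
Consider a forest of $m$ stars with $s$ leaves each, with edge relation $E$ and centers marked by $\pr{Hub}$. Let $g$ be binary, $D_0=0$, and
\begin{equation}\label{eq:stars}
D_1(v)=\#\bigl\{u:\pr{Hub}(v)\wedge E(v,u)\wedge\neg\exists v'\,(v'\ne v\wedge \pr{Hub}(v')\wedge g(v')=1)\bigr\}.
\end{equation}
This RDN is consistent on these forests. The value of $H(x)-H(\zero)$ is $s$ if some hub has value $1$, and $0$ otherwise. A proportion MLN obtains $s$ by counting hub--leaf pairs and dividing by the number of hubs.

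\section{The Chain Equation}

The conversion replaces a sum along an order by a sum over sets. Let $\B$ be a nonempty family of subsets of a finite set $U$. Let $\F$ consist of all intersections of one or more members of $\B$.

\begin{lemma}[Chain equation]\label{lem:chain}
Let $f$ be a function on the subsets of $U$. Suppose that $f$ is a sum of functions, each of which depends on its argument $X$ only through $X\cap B$ for some $B\in\B$. Then
\begin{equation}\label{eq:chain}
f(U)=\sum_{n\ge1}(-1)^{n-1}\sum_{\substack{F_1\subsetneq\dots\subsetneq F_n\\ F_i\in\F}}f(F_1).
\end{equation}
\end{lemma}

This is an instance of M\"obius inversion \cite{Rota1964}. For $U=\{a,b,c\}$ and $\B=\{\{a,b\},\{b,c\}\}$ it reads $f(U)=f(\{a,b\})+f(\{b,c\})-f(\{b\})$.

We apply it with $f(X)$ the change in $H$ caused by altering the world on $X$, and with $\B$ the unions of boundedly many balls in the graph. Three difficulties arise.
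\begin{enumerate}
\item \emph{The chains must be short.} Otherwise \eqref{eq:chain} is not a finite template. Nowhere denseness bounds their length.
\item \emph{The function $H$ need not be a sum of local functions}, because a quantifier can inspect the whole world. We show that $H$ agrees with such a sum on the worlds that occur in \eqref{eq:chain}, once witnesses for finitely many sentences have been held fixed.
\item \emph{A ball can be arbitrarily large.} To evaluate $f(F_1)$ we change boundedly many individuals by \eqref{eq:step}, delete them from the graph, and recurse. The radius of the balls stays the same throughout, so nowhere denseness also bounds the depth of the recursion.
\end{enumerate}
Proportions serve to count each chain once, and to average over choices, such as the choice of witnesses, that do not affect the answer.

\section{Comparison with Other Template Languages}

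We show that the proportions, the sparsity and the restriction on the conditionals are all needed. Table~\ref{tab:summary} summarizes the results.

\begin{table}[t]
\centering
\caption{Does every RDN have one joint template that represents it wherever it is consistent?}\label{tab:summary}
\begin{tabular}{|l|l|l|l|}\hline
Conditionals & Skeleton graphs & Joint template & Answer\\\hline
counts & bounded degree & MLN & yes\\
counts & forests & MLN & no\\
first-order & nowhere dense & proportion MLN & yes\\
counts & subgraph-closed, not nowhere dense & semialgebraic & no\\
unrestricted & a certain nowhere dense class & unrestricted & no\\\hline
\end{tabular}
\end{table}

\subsection{Count Features}

\begin{proposition}\label{prop:stars}
No MLN represents the RDN \eqref{eq:stars} on all forests of equal stars.
\end{proposition}

\subsection{Semialgebraic Aggregates}

An \textbf{aggregate expression} is built from real constants and the truth values of atomic formulas by finitely many operations of two kinds: applying a function $\mathbb{R}^k\to\mathbb{R}$, and taking a sum or a maximum over a variable. It is \textbf{semialgebraic} if each function used has a graph defined by a Boolean combination of polynomial inequalities. Every term is a semialgebraic expression. So is a graph neural network of fixed order and depth with ReLU units and sum, mean or max aggregation. A closed expression $T$ defines $P_T$ as before.

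\begin{theorem}[Impossibility]\label{thm:dense}
Let $\C$ be closed under subgraphs and not nowhere dense. There are two first-order RDNs with a binary attribute and count features, both consistent on every skeleton, such that the following holds for each closed semialgebraic expression $T$.
\begin{enumerate}
\item The first RDN has a single $0/1$-valued feature, and $T$ fails to represent it on some skeleton over $\C$.
\item For the second RDN, the supremum over skeletons over $\C$ of the total variation distance between $P$ and $P_T$ is at least $1/2$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:dense} together give the classification.

\begin{corollary}
For a class $\C$ closed under subgraphs, the following are equivalent.
\begin{enumerate}
\item $\C$ is nowhere dense.
\item Every first-order RDN has a proportion MLN that represents it on each skeleton over $\C$ on which it is consistent.
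\item Every first-order RDN that is consistent on all skeletons has a closed semialgebraic expression that approximates it within total variation distance $1/3$ on all skeletons over $\C$.
\end{enumerate}
\end{corollary}

\subsection{Unrestricted Aggregates}

The obstruction in Theorem~\ref{thm:dense} is a logarithm, so one might hope to restore the equivalence by allowing all functions in both models. This does not work.

\begin{theorem}\label{thm:neural}
There are a family of skeletons whose graphs form a nowhere dense class, and an aggregate expression $D_1(v)$, with the following properties. The binary conditionals with log-odds $D_1$ are consistent on each skeleton of the family. No closed aggregate expression, whatever functions it uses, represents them on all these skeletons.
\end{theorem}

The expression $D_1$ uses a function given by an infinite table, so this is a statement about expressive power only.

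\section{Related Work}

\emph{Dependency networks.} The equivalence with Markov networks \cite{Heckerman2000} rests on the Hammersley--Clifford theorem \cite{Besag1974}. Lowd \cite{Lowd2012} converts ground networks along an order, and averages over all orders for conjunctive features. Richardson and Domingos \cite{Richardson2006} relate RDNs to MLNs through the stationary distribution of the Gibbs sampler, which presupposes a fixed domain. Emerson \cite{Emerson2026} studies the complexity of deciding consistency for succinctly encoded conditionals. To our knowledge, the existence of one template for all databases has not been characterized before. The closest analogue we know is in statistical mechanics, where a shift-invariant specification need not have a shift-invariant absolutely summable interaction \cite{Barbieri2021}.

\emph{Markov logic.} Weights are divided by counts in \cite{Schulte2014} and in domain-size aware MLNs \cite{Mittal2019}. Our proportion MLNs are more general, since their denominators may count any formula. Limits on what MLNs can represent appear in \cite{Buchman2015,Koponen2025}. Those results compare MLNs with aggregators and lifted Bayesian networks. M\"obius inversion is also central to lifted query evaluation \cite{Dalvi2012}.

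\emph{Logic on sparse graphs.} Our recursion adapts the splitter strategy of Grohe, Kreutzer and Siebertz \cite{Grohe2017}. The bound on chains is the semi-ladder bound of Fabia\'nski et al.\ \cite{Fabianski2019}. We include proofs of both in the form we need. Work on counting logics over nowhere dense classes \cite{Bergerem2026} concerns the evaluation of a given term, whereas we construct a term from its increments. Our problem is related to the elimination of an order from order-invariant formulas; see \cite{Ghasemi2026}. Theorem~\ref{thm:neural} combines the locality of aggregate logics \cite{Hella2001} with the idea that random labels can identify a graph \cite{Abboud2021}. We need the labels to be informative for \emph{every} balanced labeling.

\section{Conclusion and Future Work}

Consistency alone does not make a relational dependency network a Markov logic network. For first-order RDNs and subgraph-closed classes, a joint template with proportion features always exists precisely when the class is nowhere dense. Proportions, which cause the inconsistency found in \cite{Schulte2014}, are also what Markov logic needs for this conversion.

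Our construction gives very large templates, and we have not tried to bound their size. We leave two further questions open. The first is whether count features suffice on nowhere dense classes when every feature of the RDN is $0/1$-valued. The second is whether every consistent first-order RDN has a joint template on all skeletons when arbitrary real functions are allowed.

\appendix

\section{Appendix: Proof of the Conversion Theorem}

Closing $\C$ under subgraphs preserves nowhere denseness, so we assume it is closed. We use two published results.

\paragraph{Uniform quasi-wideness \cite{Nesetril2011}.} Let $\C$ be nowhere dense. For every $\rho$ there is an $s$, and for every $m$ there is then an $N$, with the following property. If $G\in\C$ and $X$ is a set of at least $N$ vertices, there is a set $Z$ of at most $s$ vertices such that $X\setminus Z$ contains $m$ vertices at pairwise distance greater than $\rho$ in $G-Z$.

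\paragraph{Gaifman's theorem \cite{Gaifman1982}.} A formula is \emph{$r$-local} if its truth depends only on the substructure within distance $r$ of its arguments. Over any relational vocabulary, a formula of quantifier rank $q$ is equivalent to a Boolean combination of $7^q$-local formulas and sentences of the form
\begin{equation}\label{eq:basic}
\beta_j:\quad\text{``some $m_j$ points at pairwise distance $>2r_j$ all satisfy $\lambda_j$'',}
\end{equation}
where $r_j\le7^q$ and $\lambda_j$ is $r_j$-local.

\medskip
Let $q$ bound the quantifier ranks of the numerators in the RDN. Let $k$ be one more than the largest number of summed variables in one of its features. We fix
\[
r=7^q,\qquad R=3r,\qquad\rho=2R.
\]
These numbers do not change during the recursion.

\subsection{Operations on Terms}\label{sec:ops}

Terms are closed under linear combinations, multiplication by $\ind{\chi}$ for a formula $\chi$, and summation over a variable. They are also closed under division by $\max(1,\#\{\bar q:\chi\})$. To see this, split each feature into cases according to which of the old and new counts vanish. These cases are formulas. If neither count vanishes, their product counts a conjunction in disjoint variables.

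Suppose that formulas define a set of tuples $\{\bar p:\chi(\bar u,\bar p)\}$ and an equivalence relation $\sim$ on it. For a term $t$, the \textbf{class sum}
\[
\sum_{\bar p:\ \chi(\bar u,\bar p)}\frac{t(\bar u,\bar p)}{\#\{\bar q:\bar q\sim\bar p\}}
\]
is a term. If $t$ is constant on each class, the class sum adds one value per class. With a single class it lets us \textbf{choose} a tuple satisfying $\chi$, provided that one exists and all choices give the same value.

A \textbf{defined world} $y$ is given by formulas $\eta_a(\bar u,v)$ that partition $V$, with $y(v)=a$ when $\eta_a$ holds. The formulas may mention $g$, and $\bar u$ are parameters. Substituting them for the atoms $g(\cdot)=a$ shows that $D_a(v;y)$ is a term. Hence, by \eqref{eq:step}, if two defined worlds differ only on a list of parameters of fixed length, a term gives their difference in $H$.

\subsection{Histories and Chains}

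A \textbf{history} of length $t$ determines sets $\emptyset=S_0\subseteq\dots\subseteq S_t$ as follows. Stage $i$ lists a center $c_i\notin S_{i-1}$ and, for each $j<i$, a path of length at most $\rho$ from $c_j$ to $c_i$ in $G-S_{j-1}$. The set $S_i$ consists of all vertices listed up to stage $i$. The \textbf{arena} of the history is
\[
Y=\{v\notin S_t:\ \dist_{G-S_{j-1}}(c_j,v)\le\rho\text{ for all }j\le t\}.
\]
The empty history has arena $V$. Every vertex of the arena is the next center of some extension. For fixed $t$, a history is coded by a tuple of fixed length, with repetitions allowed, and a formula says that a tuple is such a code.

\begin{lemma}\label{lem:depth}
There is an $L$ such that no graph in $\C$ has a history of length $L$.
\end{lemma}

\begin{proof}
The centers are distinct. If there are enough of them, uniform quasi-wideness gives a set $Z$ of size at most $s$ and centers $c_{i_1},\dots,c_{i_{2s+2}}$, in order of index, at pairwise distance greater than $\rho$ in $G-Z$. The listed path from $c_{i_{2a-1}}$ to $c_{i_{2a}}$ lies in $S_{i_{2a}}\setminus S_{i_{2a-1}-1}$. These $s+1$ paths are therefore disjoint. One of them avoids $Z$, a contradiction. \qed
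\end{proof}

\begin{lemma}\label{lem:height}
For every $K\ge1$ there is an $\ell$ with the following property. In a graph of $\C$, let $\B$ consist of the unions of at most $K$ balls of radius $R$. Then each chain in $\F$ has at most $\ell$ members, and each member of $\F$ is an intersection of at most $\ell$ members of $\B$.
\end{lemma}

\begin{proof}
Let $F_0\supsetneq\dots\supsetneq F_n$ be a chain. Pick $p_i\in F_{i-1}\setminus F_i$, and $B_i\in\B$ with $F_i\subseteq B_i$ and $p_i\notin B_i$. The $p_i$ are distinct, and $p_j\in B_i$ for $j>i$.

If $n$ is large, there are a set $Z$ of size at most $s$ and $(K+2)(R+2)^s$ of these points at pairwise distance greater than $2R$ after deleting $Z$. Among them, $K+2$ have the same vector $(\min(\dist(p,u),R+1))_{u\in Z}$. Let $p_i$ be the first of these. Two of the others lie in the same ball of $B_i$, say with center $c$. So a shortest path from $c$ to one of them, $p_j$, contains some $u\in Z$. Then
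\[
\dist(c,p_i)\le\dist(c,u)+\dist(u,p_i)=\dist(c,u)+\dist(u,p_j)\le R,
\]
contrary to $p_i\notin B_i$. This bounds $n$. For the last claim, the partial intersections of an irredundant intersection form a chain. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:chain}]
By linearity assume $f(X)=f(X\cap B)$ for one $B\in\B$. Define $\mu$ on $\F$ by $f(F)=\sum_{E\subseteq F}\mu(E)$, with $E$ ranging over $\F$. Unfolding the recursion shows that $\mu(F)$ is the contribution to \eqref{eq:chain} of the chains that end in $F$. If $F\not\subseteq B$, then $f(F)=f(F\cap B)$ gives
\[
\sum_{E\subseteq F,\ E\not\subseteq B}\mu(E)=0 .
\]
By induction on $|F|$, $\mu$ vanishes on all such $F$. Hence $\sum_F\mu(F)=f(B)=f(U)$. \qed
\end{proof}

\subsection{Locality of the Log-Probability}\label{sec:local}

Let $S\ne V$ be listed by a tuple $\bar s$ of fixed length, and put $U=V\setminus S$. Let $y,y'$ be worlds that agree on $S$. For $X\subseteq U$, the \textbf{hybrid} $y_X$ equals $y'$ on $X$ and $y$ elsewhere. In this subsection all distances are taken in $G-S$.

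Form a structure on $U$ with one relation for each way of filling some, but not all, positions of an original relation with entries of $\bar s$. This includes the case where no position is filled, and we keep the attribute. The graph of this structure is $G-S$. Fix the atomic type of $\bar s$, including its attribute values. Once we specify which arguments of a formula are which entries of $\bar s$, the formula translates to this structure. Each quantifier is replaced by a quantifier over $U$ together with finitely many cases for the entries of $\bar s$. The quantifier rank does not increase.

Apply Gaifman's theorem to the translations of all numerators in the RDN. We obtain sentences $\beta_1,\dots,\beta_J$ of the form \eqref{eq:basic} with $r_j\le r$. They depend only on the features and the atomic type of $\bar s$. Let $m\ge1$ bound the $m_j$, and let $\tau(z)$ be the set of $j$ such that $\beta_j$ holds in the hybrid $z$. The denominators of the RDN do not depend on the world. So we have:

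\begin{itemize}
\item[$(*)$] On hybrids $z$ with a given value of $\tau(z)$, and for $v\in U$, the increment $D_a(v;z)-D_{z(v)}(v;z)$ is a sum of functions of $(a,z)$. Each depends on $z$ only through its values in at most $k$ fixed balls of radius $r$, one of them centered at $v$.
\end{itemize}

Call a function \textbf{$K$-local} on a set of hybrids if it agrees there with a sum of functions, each depending only on the values in at most $K$ fixed balls of radius $R$. The product of a $K$-local and a $K'$-local function is $(K+K')$-local.

\begin{lemma}\label{lem:local}
Suppose the RDN is consistent on the skeleton, and $I\subseteq\tau(z)$ for every hybrid $z$. Then $H$ is $(k+2Jm)$-local on the set $\Omega$ of hybrids with $\tau(z)=I$.
\end{lemma}

\begin{proof}
We first construct a set $W\subseteq U$ and an assignment $z^*$ on it, such that $\tau$ is constant on the hybrids that extend $z^*$. The construction need not be definable. Start with $W=\emptyset$. Suppose some but not all of these hybrids satisfy $\beta_j$. Take one that does, add to $W$ the $r$-balls around its $m_j$ witnesses, and extend $z^*$ by its values. From then on all of them satisfy $\beta_j$. The process stops within $J$ rounds, so $W$ is a union of at most $Jm$ balls of radius $r$. Write $z^\circ$ for the hybrid obtained by overwriting $z$ with $z^*$.

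\emph{The function $z\mapsto H(z^\circ)$ is $k$-local.} Pass from $y^\circ$ to $z^\circ$ by setting the individuals of $U\setminus W$ to their values in $z$, one at a time in a fixed order. All intermediate worlds have the same $\tau$. The value of an intermediate world at an individual $u$ depends only on $z(u)$. By $(*)$, each increment is a $k$-local function of $z$.

\emph{The function $z\mapsto H(z^\circ)-H(z)$ is $(k+2Jm)$-local on $\Omega$.} Let
\[
M(z)=\{(j,p):\ j\notin I,\ p\in U,\ \lambda_j(p)\text{ holds in }z\}.
\]
Let $z\in\Omega$ and $j\notin I$. Since $\beta_j$ fails, a maximal set of $\lambda_j$-points at pairwise distance greater than $2r_j$ has fewer than $m$ members. Thus all points occurring in $M(z)$ lie within $2r$ of at most $Jm$ centers. It follows that for each set $M$ of pairs, the function $\ind{M\subseteq M(z)}$ either vanishes on $\Omega$ or depends only on $Jm$ balls of radius $3r$. By inclusion--exclusion,
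\[
\ind{M(z)=M}=\sum_{M'\supseteq M}(-1)^{|M'\setminus M|}\,\ind{M'\subseteq M(z)}
\]
is $Jm$-local on $\Omega$.

Now pass from $z$ to $z^\circ$ by overwriting the individuals of $W$ in a fixed order, and let $z_i$ be the world after $i$ steps. It is a hybrid, so $I\subseteq\tau(z_i)$. If $\dist(p,W)>r$, then $\lambda_j(p)$ has the same truth value in $z_i$ as in $z$. Otherwise its truth value in $z_i$ is determined by the values of $z$ within $2r$ of $W$. That region lies in $Jm$ balls of radius $R$. So $\tau(z_i)$ is determined by $M(z)$ and the values of $z$ in this region. Consequently $\ind{\tau(z_i)=I'}$ is $2Jm$-local on $\Omega$ for every $I'$.

By $(*)$, $H(z_{i+1})-H(z_i)$ is a sum over $I'$ of this indicator times a $k$-local function of $z$. Summing over $i$ proves the second assertion. Subtracting it from the first proves the lemma. \qed
\end{proof}

\subsection{Construction of the Template}

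We prove the following statement by downward induction on $t$.

\begin{itemize}
\item[$(\mathrm{C}_t)$] For every pair of defined worlds $y,y'$ there is a term, in their parameters and the code of a history of length $t$, with the following property. It equals $H(y')-H(y)$ whenever the skeleton is over $\C$, the RDN is consistent on it, and $y,y'$ differ only within the arena of the history.
\end{itemize}

The statement $(\mathrm{C}_L)$ is vacuous by Lemma~\ref{lem:depth}. Assume $(\mathrm{C}_{t+1})$, and put $S=S_t$ and $U=V\setminus S$. The condition $y=y'$ is a formula, and in that case we return $0$. Otherwise $U\neq\emptyset$.

\paragraph{Step 1: changes within boundedly many balls.}
Fix $K\ge 1$. We prove $(\mathrm{C}_t)$ under the extra hypothesis that the differences lie within $K$ balls of radius $R$ in $G-S$. Choose centers of such balls, and overwrite $y$ with $y'$ on one ball at a time. This reduces the task to $K=1$.

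If the worlds differ, choose a vertex $c$ where they do. It lies in the arena, so we can choose an extension of the history with center $c$. Let $y''$ equal $y'$ on $S_{t+1}$ and $y$ elsewhere. A term gives $H(y'')-H(y)$, because $S_{t+1}$ is a list of fixed length. Each difference between $y''$ and $y'$ lies in the old arena, outside $S_{t+1}$, and within $2R=\rho$ of $c$ in $G-S_t$. It thus lies in the new arena, and $(\mathrm{C}_{t+1})$ gives $H(y')-H(y'')$. Every choice yields the total $H(y')-H(y)$, so the choices are permitted by Section~\ref{sec:ops}.

\paragraph{Step 2: arbitrary changes within the arena.}
Split into cases by the atomic type, in $y$, of the tuple that lists $S$. In each case take $\beta_1,\dots,\beta_J$ from Section~\ref{sec:local}, and put $K=k+2Jm$. Let $\B$ consist of the unions of at most $K$ balls of radius $R$ in $G-S$. By Lemma~\ref{lem:height}, one formula with boundedly many parameters defines the members of $\F$.

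For each $I\subseteq\{1,\dots,J\}$ we prove $(\mathrm{C}_t)$ under the extra hypothesis that $I\subseteq\tau(z)$ for all hybrids $z$ of $y,y'$. The term does not have to test this hypothesis. We use downward induction on $|I|$, and $I=\emptyset$ gives $(\mathrm{C}_t)$. The term splits into two cases according to the following condition, which is a formula:
\begin{equation}\label{eq:test}
\text{there are $j\notin I$ and $F\in\F\cup\{U\}$ such that $\beta_j$ holds in $y_F$.}
\end{equation}
For $|I|=J$ the condition is false, which starts the induction.

\emph{Suppose \eqref{eq:test} is false.} Then $y'=y_U$ and all $y_F$ with $F\in\F$ belong to $\Omega$. By Lemma~\ref{lem:local}, on these worlds $H$ agrees with a function to which Lemma~\ref{lem:chain} applies. The lemma also applies to the constant $H(y)$. Therefore
\[
H(y')-H(y)=\sum_{n=1}^{\ell}(-1)^{n-1}\sum_{F_1\subsetneq\dots\subsetneq F_n}\bigl(H(y_{F_1})-H(y)\bigr).
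\]
Step~1 gives a term for each summand, since $F_1$ lies within $K$ balls. The inner sum is a class sum, in which two parameter tuples are equivalent if they define the same chain.

\emph{Suppose \eqref{eq:test} is true.} Take the least such $j$. Choose $F$, and choose $m_j$ witnesses of $\beta_j$ in $y_F$. Obtain $\tilde y$ and $\tilde y'$ by overwriting $y$ and $y'$ with $y_F$ on the $r$-balls around these witnesses. These are defined worlds, and they are hybrids of $y,y'$. We have
\[
H(y')-H(y)=\bigl(H(y')-H(\tilde y')\bigr)+\bigl(H(\tilde y')-H(\tilde y)\bigr)+\bigl(H(\tilde y)-H(y)\bigr).
\]
Step~1 gives the first and third differences. Each hybrid of $\tilde y,\tilde y'$ is a hybrid of $y,y'$ and satisfies $\beta_j$. So the induction hypothesis for $I\cup\{j\}$ gives the second difference. All choices again yield the same total. This proves $(\mathrm{C}_t)$.

\paragraph{Step 3: the terms $T_i$.}
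Apply $(\mathrm{C}_0)$ to $y=\zero$ and $y'=x$. The result is a closed term equal to $H(x)-H(\zero)$. The weights enter only through \eqref{eq:step}. All other operations are linear and independent of the weights. So the term has the form $\sum_i w_iT_i$, with $T_i$ independent of the weights.

\paragraph{Step 4: bounded degree.}
Suppose $\C$ has bounded degree and the RDN uses count features. Division then occurs only in choices and in sums over chains. We remove it from both.

Over $\C$, every count term $t(\bar u)$ can be written as $\sum_j\ind{\theta_j(\bar u)}\,t_j$, where the formulas $\theta_j$ partition the tuples and the $t_j$ are closed count terms. To prove this, add the edge relation of $G$ to the vocabulary. By Gaifman's theorem it suffices to count the $\bar p$ for which the neighborhood of $(\bar u,\bar p)$ of some fixed radius has a given isomorphism type. Split $\bar p$ into the entries $\bar p'$ whose components in this neighborhood meet $\bar u$, and the remaining entries $\bar p''$. The number of choices of $\bar p'$ is bounded, so formulas determine it. Multiply it by the closed count of all $\bar p''$ of the required type. The excess consists of tuples for which the two neighborhoods meet or are adjacent. It is a sum of counts of the same form with shorter $\bar p''$, and induction on that length proves the claim.

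To choose a tuple, apply this decomposition to the term that follows the choice, with one common partition for the coefficients of all the weights. Return $t_j$ for the least $j$ such that some admissible tuple satisfies $\theta_j$.

To sum over chains, note that the members of $\F$ have bounded size. For each vector of sizes, sum over the repetition-free listings of $F_1,\dots,F_n$ with the constant coefficient $\prod_i1/|F_i|!$. Then choose parameters that define the listed chain. Only count terms are used, and Theorem~\ref{thm:main} is proved. \qed

\section{Appendix: Proofs of the Separations}

\subsection{Proof of Proposition~\ref{prop:stars}}

Fix a closed count term $T$. The \emph{pattern} of a tuple records which entries are hubs, which are equal, and which lie in the same star. In a constant world, and for $m,s$ large relative to $T$, the truth of each formula of $T$ depends only on the pattern of its arguments. This follows by induction on formulas, since every extension of a short pattern can be realized.

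The number of nonempty tuples with a given pattern is a product of falling factorials in $m$ and $s$, and it has the factor $m$. Features without variables contribute constants. Hence $T(\one)-T(\zero)=c+m\,Q(m,s)$ for a constant $c$, a polynomial $Q$, and all large $m,s$. To represent the RDN this must equal $s$. The two polynomials would then be identical, which is false at $m=0$. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}

By assumption there is an $h$ such that $\C$ contains the $h$-subdivision of every graph.

\paragraph{The two networks.}
The vocabulary has unary predicates $\pr{Item}$, $\pr{Test}$, $\pr{Mark}$ and a binary relation $E$. Let $\pr{Link}(p,e)$ say that $p$ is an item, $e$ is a test, and an $E$-walk of length $h+1$ joins them. View $\pr{Link}$ as a matrix over $\mathbb{F}_2$, with a row for each item and a column for each test. Let $\pr{Lin}$ be the sentence saying that the sum of any two columns is a column. Put
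\[
\pr{New}(v)\equiv\pr{Lin}\wedge\exists e\,\Bigl(\pr{Link}(v,e)\wedge\forall p\,\bigl(p\ne v\wedge g(p)=1\to\neg\pr{Link}(p,e)\bigr)\Bigr).
\]
If $\pr{Lin}$ holds, let $H_1(x)$ be the rank of the rows of the items with value $1$. Otherwise let $H_1=0$. A row lies outside the span of a set of rows exactly when some linear combination of columns is $1$ in that row and $0$ in the set. Under $\pr{Lin}$ such a combination is itself a column. Hence, on every skeleton,
\[
H_1(x[v\leftarrow1])-H_1(x[v\leftarrow0])=\ind{\pr{New}(v)}.
\]
The first RDN has $D_0=0$ and $D_1=\ind{\pr{New}(v)}$. It is always consistent, with $P\propto e^{H_1}$.

The second RDN has $D_0=0$ and
\[
D_1=\ind{\pr{New}(v)}-\ind{\pr{Mark}(v)}+\#\{u\ne v:g(u)=1\}-\#\{u\ne v:g(u)=0\}.
\]
It is also always consistent. Its distribution is proportional to $e^{H_2}$, where
\[
H_2(x)=H_1(x)-\#\{u:\pr{Mark}(u),\ x(u)=1\}-|x^{-1}(0)|\cdot|x^{-1}(1)|.
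\]

\paragraph{The skeletons.}
In $A_{d,m}$ the items are the vectors $p\in\mathbb{F}_2^d$, and the tests are the linear functionals $e$ on $\mathbb{F}_2^d$. An undirected path with $h$ inner vertices joins $p$ and $e$ whenever $e(p)=1$. There are also $m$ isolated marked vertices. This skeleton is over $\C$ and satisfies $\pr{Lin}$. We have
\[
H_1(\one)-H_1(\zero)=d,\qquad H_2(\one)-H_2(\zero)=d-m.
\]
Let $n=|V|$. If a world is at Hamming distance $j\le n/2$ from the nearer constant world, its value of $H_2$ exceeds the value there by at most $j-jn/2$. The sum $\sum_{j\ge1}n^je^{j-jn/2}$ tends to $0$. So the second RDN gives the two constant worlds total probability $1-o(1)$. As $i\to\infty$, it therefore satisfies
\begin{equation}\label{eq:mass}
P(\one)\to1\ \text{ on }A_{2i,i},\qquad P(\zero)\to1\ \text{ on }A_{i,2i}.
\end{equation}

\paragraph{Values of semialgebraic expressions.}
Each individual is a vector, a functional, a mark, or an inner vertex, which we describe by a vector, a functional and a position on their path. The \emph{type} of a tuple records:
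\begin{itemize}
\item the kinds of its entries, their path positions, and the equalities among marks;
\item the linear relations among its vectors and among its functionals;
\item the value of each of its functionals on each of its vectors.
\end{itemize}
There are finitely many types of each length, independently of $d$ and $m$. In a given constant world the type determines all atomic formulas.

Given a tuple of type $\theta$, the number of individuals that extend it to type $\theta'$ is a polynomial in $(2^d,m)$ that depends only on $\theta,\theta'$. Consider a new vector. A specified combination of the old vectors can be chosen in one way. A vector outside their span, with prescribed compatible values under the old functionals, can be chosen in $2^{d-b}-c$ ways. Here $b$ is the rank of the old functionals, and $c$ counts the vectors in the old span that have those values. Both numbers are determined by the types. Incompatible requirements give zero. New functionals are counted in the same way, and an inner vertex is a vector followed by a functional. A mark is either a specified old mark or one of $m-c'$ new ones, where $c'$ is the number of old marks.

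By induction, the value of a semialgebraic expression in a constant world, on tuples of a given type, is a semialgebraic function of $(2^d,m)$. Indeed, a sum over a variable is a finite sum over the types $\theta'$, weighted by these polynomials. A maximum is a maximum over those $\theta'$ whose polynomial is positive. Thus for each closed $T$ there is a semialgebraic $\Phi$ with
\[
T(\one)-T(\zero)=\Phi(2^d,m)\quad\text{on }A_{d,m}.
\]

\paragraph{The contradiction.}
A polynomial in $(\xi,\zeta)$ eventually has the same sign along the two sequences $(2^{2i},i)$ and $(2^i,2i)$. If it is nonzero, this is the sign of its leading coefficient, taken first in $\xi$ and then in $\zeta$. So a semialgebraic set eventually contains both sequences or eventually contains neither.

If $T$ represented the first RDN over $\C$, then $\Phi(2^d,0)=d$ for all $d$. The semialgebraic set $\{\Phi(\xi,0)>\zeta\}$ would separate the two sequences. This proves part~1.

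For part~2 consider the set $\{\Phi>0\}$. If it eventually contains both sequences, then $P_T(\zero)\le1/2$ on $A_{i,2i}$ for large $i$. Otherwise $P_T(\one)\le1/2$ on $A_{2i,i}$ for large $i$. In either case \eqref{eq:mass} gives total variation distance at least $1/2-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:neural}}

Let $n$ be even and $d=\lceil4\log_2n\rceil$. A tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $n$ \emph{sites} defines a multigraph, with an arc labeled $i$ from $u$ to $\pi_i(u)$. For a set $Q$ of $n/2$ sites, the \emph{profile} of $(\pi,Q)$ is the multiset of rows of the matrix $(\ind{\pi_i(u)\in Q})_{u,i}$.

Fix $\varrho\ge4$. The \emph{census} of $\pi$ is the multiset of isomorphism types of its rooted labeled balls of radius $\varrho$. Distances and cycles ignore directions, and loops and parallel arcs count as cycles. Call $\pi$ \emph{tame} if each such ball has at most one cycle, and all but $\sqrt n$ of them have none.

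\begin{lemma}\label{lem:pair}
For all large even $n$ there are tame $\pi,\pi'$ that have the same census and no profile in common.
\end{lemma}

\begin{proof}
Draw $\pi,\pi'$ independently and uniformly. For fixed $Q'$, the columns of the matrix of $(\pi',Q')$ are independent uniform balanced vectors. At most $n!$ matrices have a given profile. Taking a union over $Q,Q'$, the probability of a common profile is at most
\[
4^n\,n!\,\binom{n}{n/2}^{-d}\le4^nn^n2^{-nd/2}\le(4/n)^n.
\]

Exploring a ball exposes at most $b=(2d)^{\varrho+2}$ arcs. Each reaches a site already seen with conditional probability at most $(b+1)/(n-b)$. So a ball has a cycle with probability $O(b^2/n)$, and more than one with probability $O(b^4/n^2)$. Since $b$ is polylogarithmic in $n$, Markov's inequality and a union bound show that $\pi$ is tame with probability $1-o(1)$.

There is one type of acyclic ball, and there are at most $\exp((\log n)^{O(1)})$ types in all. Tame tuples thus have $e^{o(n)}$ possible censuses. By the Cauchy--Schwarz inequality, $\pi$ and $\pi'$ are both tame with the same census with probability at least $e^{-o(n)}$. This exceeds $(4/n)^n$. \qed
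\end{proof}

For each $\varrho\ge4$ take such a pair, using a different $n$ each time. Turn it into skeletons $A_\varrho,A'_\varrho$ as follows. The sites are individuals marked by a unary predicate. Each arc is an individual, joined to its tail and its head by two relations. A third relation attaches $i$ leaves to each arc with label $i$.

These skeletons form a nowhere dense class. An $h$-subdivision of $K_4$ in the graph of one of them would give a connected part of the multigraph with several cycles and at most $4+6h$ sites. Tameness excludes this for $\varrho\ge4+6h$, and only finitely many skeletons remain.

For a site $v$, let $Q$ be the set of other sites with value $1$. Set $D_1(v)=1$ if the skeleton is some $A_\varrho$, $v$ is a site and $|Q|=n/2$. Set $D_1(v)=0$ in all other cases. These conditionals are consistent. Up to a constant, $H$ on $A_\varrho$ is the indicator that more than $n/2$ sites have value $1$, and $H$ on $A'_\varrho$ is zero.

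To write $D_1$ as an aggregate expression, code the row of a site $u$ as $\mathrm{row}(u)=\sum_i2^i\ind{\pi_i(u)\in Q}$. This is a sum over the arcs with tail $u$, where $i$ is obtained by counting leaves. The numbers $n$ and $\sum_u(n+1)^{\mathrm{row}(u)}$ determine the profile. When $|Q|=n/2$, they therefore determine the skeleton, by Lemma~\ref{lem:pair}. So $D_1$ is a function of these two aggregates, of $|Q|$, and of whether $v$ is a site.

Since the censuses agree, there is a bijection from $A_\varrho$ to $A'_\varrho$ that preserves the isomorphism type of each neighborhood of radius $\varrho$. It matches sites by the types of their balls, and arcs and leaves by tail and label. Here we use that each individual is within distance $2$ of its site, and that $(\varrho+2)/2+1\le\varrho$. The bijection keeps this property when both skeletons carry the same constant world.

For every $q$ there is a radius for which such a bijection implies that the duplicator wins the $q$-round bijective Ehrenfeucht--Fra\"iss\'e game \cite{Nurmonen1996}, \cite[Ch.~8]{Libkin2004}. In each round the duplicator supplies a bijection between the domains, which matches the arguments of a sum or a maximum. By induction, closed expressions with at most $q$ nested aggregations take equal values on the two structures.

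Hence for each closed $T$ and all large $\varrho$, the difference $T(\one)-T(\zero)$ is the same on $A_\varrho$ and $A'_\varrho$. Representation requires it to be $1$ on the first and $0$ on the second. \qed

\end{document}
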